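# Hamiltonian echo learning is backpropagation with a central difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Hamiltonian Echo Learning (RHEL) estimates loss gradients from two oppositely nudged, time-reversed runs of a Hamiltonian system. Pourcel and Ernoult showed that, as the nudging vanishes, it agrees at every instant with the adjoint state method, and in discrete time with Backpropagation Through Time (BPTT). We give a simpler proof, based on one linear change of variables. At any nudging strength, the mean and the rescaled gap of the two echoes obey the equations of the backward pass, with gradients replaced by two-point averages and Hessian–vector products by central differences, up to an explicit term that vanishes with the nudging. The theorem then follows by continuity, and no trajectory has to be differentiated with respect to the nudging. The same identity covers continuous time, leapfrog units and stacks of such units. It also shows that RHEL is exact at every nudging strength on stacks of linear units.

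## 1 Introduction

Physical learning asks a device to obtain its gradients from the dynamics it already uses for inference. Hamiltonian Echo Backpropagation [2] does this for reversible Hamiltonian systems: the momenta are flipped, the system runs again under a weak error signal, and the gradient is read from the resulting *echo*. Pourcel and Ernoult [1] extended the idea to sequences under the name RHEL. Their main theorem identifies RHEL with the continuous adjoint state method (ASM) at all times. Two companion theorems treat discrete time and hierarchical models.

The proof in [1] is a linear response calculation in four steps: i) show that the unnudged echo retraces the forward trajectory; ii) differentiate the echo with respect to the nudging strength $\epsilon$, and exchange this derivative with the time derivative; iii) work out how Hessians transform under time reversal, so as to turn the linearized equation into the adjoint one; iv) repeat the algebra for the parameter gradient. This takes four auxiliary statements, and discrete time takes four more. Later generalizations [3, 4] are also built on a retraced trajectory and the linearization around it. A variational derivation [5] goes through an action functional, its boundary terms and a Legendre transform.

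In this work, we compare the two nudged echoes with each other, at finite $\epsilon$, through their mean and their difference. Such coordinates are familiar in physics [6, 7] and in other learning rules [8, 9]. Applied to RHEL, they give the following.

- We rewrite RHEL exactly as a finite-difference backward pass (Lemma 3.1). The computation involves first derivatives only. The main theorem of [1] follows by continuity at $\epsilon=0$ (Theorem 3.1).
- We read the discrete and hierarchical theorems off the same identity (Theorems 3.2 and 3.3).
- We deduce that the bias vanishes for stacks of linear units, and is $O(\epsilon^2)$ for smooth ones (Corollary 3.1).

No result of [1] is used.

## 2 Problem statement

### 2.1 Notations & model

**Notations.** A state is a pair $\Phi=(\phi,\pi)\in\mathbb R^d\times\mathbb R^d$. We write $\nabla$ and $\partial$ for the gradient and the Jacobian with respect to the state, and add a subscript for other variables. The matrices
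$$
J(\phi,\pi)=(\pi,-\phi),\qquad \Sigma_z(\phi,\pi)=(\phi,-\pi),\qquad \Sigma_x(\phi,\pi)=(\pi,\phi)
$$
satisfy $J^\top=-J$, $\Sigma_x^2=\Sigma_z^2=I$, $\Sigma_z\Sigma_x=J$ and $J\Sigma_z=-\Sigma_x$. We call a function *even* if it is unchanged by $\Phi\mapsto\Sigma_z\Phi$, whatever its other arguments.

**Continuous model.** Given parameters $\theta$, an input $u$ and an initial state, the forward trajectory on $[-T,0]$ and its loss satisfy
$$
\dot\Phi(t)=J\nabla H[\Phi(t),\theta,u(t)],\qquad L=\int_{-T}^0\ell[\Phi(t),\theta,t]\,dt .
$$
From now on $t\in[0,T]$, and we abbreviate $H[\cdot,\theta,u(-t)]$ to $H$ and $\ell[\cdot,\theta,-t]$ to $\ell$.

**Assumptions.**

1. $H$ and $\ell$ are even.
2. As functions of the state, $\nabla H$ and $\nabla_\theta H$ are $C^1$, while $\nabla\ell$ and $\nabla_\theta\ell$ are continuous.
3. $\nabla H$, $\nabla^2H$ and $\nabla\ell$ are measurable in $t$ and bounded on bounded sets of $(t,\Phi)$.

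Item 3 and the continuity of $\nabla_\theta\ell$ in the state spell out regularity that is tacit in [1]. The rest is among its stated hypotheses. We do not need its global Lipschitz conditions, or second derivatives of $\ell$. Differential equations are understood in integral form.

### 2.2 The two algorithms

**Algorithmic baseline.** The ASM computes $d_\theta L=\int_0^Tg_\theta(t)\,dt$ from $\lambda(0)=0$ and
$$
\begin{aligned}
\dot\lambda(t)&=\nabla^2H(\Phi(-t))\,J^\top\lambda(t)+\nabla\ell(\Phi(-t)),\\
g_\theta(t)&=\partial(\nabla_\theta H)(\Phi(-t))\,J^\top\lambda(t)+\nabla_\theta\ell(\Phi(-t)).
\end{aligned}\tag{1}
$$

**RHEL.** For $\epsilon\ne0$, the two echoes solve
$$
\Phi^\pm(0)=\Sigma_z\Phi(0),\qquad \dot\Phi^\pm=J\nabla H(\Phi^\pm)\mp\epsilon J\nabla\ell(\Phi^\pm),\tag{2}
$$
and the estimators are
$$
\begin{aligned}
\Delta_\Phi(t,\epsilon)&=\frac{1}{2\epsilon}\Sigma_x(\Phi^+-\Phi^-),\\
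\Delta_\theta(t,\epsilon)&=-\frac1{2\epsilon}\big(\nabla_\theta H(\Phi^+)-\nabla_\theta H(\Phi^-)\big)+\nabla_\theta\ell(\Phi^+).
\end{aligned}
$$
The term $\nabla_\theta\ell$ comes from the formal statement in the appendix of [1]. The leading minus sign, misprinted in that statement, is the one in its main text.

## 3 RHEL as a finite-difference backward pass

### 3.1 Mean & gap coordinates

We describe a pair of states $\Phi^\pm$ by
$$
z:=\tfrac12\Sigma_z(\Phi^++\Phi^-),\qquad a:=\tfrac1{2\epsilon}\Sigma_x(\Phi^+-\Phi^-).
$$
Thus $a$ is the estimator $\Delta_\Phi$ itself, and the pair is recovered from
$$
z_\pm:=z\pm\epsilon Ja=\Sigma_z\Phi^\pm .
$$
For a function $F$ of the state, define its average and its central difference in the direction $J^\top a$:
$$
A_\epsilon F:=\frac{F(z_+)+F(z_-)}2,\qquad D_\epsilon F:=\frac{F(z_-)-F(z_+)}{2\epsilon}.
$$
If $F$ is $C^1$, then
$$
D_\epsilon F=\frac12\int_{-1}^1\partial F(z+s\epsilon J^\top a)\,J^\top a\;ds.\tag{3}
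$$
So $D_\epsilon F$ extends to a continuous function of $(\epsilon,z,a)$, with $D_0F=\partial F(z)J^\top a$.

In the next lemma, an *increment* is either a velocity or a finite step. The change of variables is linear, so it acts on both in the same way.

> **Lemma 3.1.** Let $E$ be even, and differentiable in the state and in a parameter $p$. Let $h$ be a scalar and let $y^\pm$ be vectors. If $\Phi^\pm$ receive the increments $hJ\nabla E(\Phi^\pm)\pm\epsilon\Sigma_xy^\pm$, then $z$ and $a$ receive, respectively,
> $$
> -hJA_\epsilon\nabla E+\tfrac\epsilon2J(y^+-y^-)\qquad\text{and}\qquad hD_\epsilon\nabla E+\tfrac12(y^++y^-).
> $$
> Moreover, $-\frac1{2\epsilon}\big(\nabla_pE(\Phi^+)-\nabla_pE(\Phi^-)\big)=D_\epsilon\nabla_pE$.

*Proof.* Since $E$ is even,
$$
J\nabla E(\Phi^\pm)=J\Sigma_z\nabla E(z_\pm)=-\Sigma_x\nabla E(z_\pm).\tag{4}
$$
The two increments are therefore $\Sigma_x\big(-h\nabla E(z_\pm)\pm\epsilon y^\pm\big)$. Multiply their sum by $\Sigma_z/2$ and their difference by $\Sigma_x/(2\epsilon)$. The last claim holds because $\nabla_pE$ is even. ∎

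### 3.2 Continuous time & equivalence with the ASM

> **Theorem 3.1.** Under Assumptions 1–3, the echoes exist on $[0,T]$ for small $\epsilon$, and
> $$
> \forall t\in[0,T]:\qquad \lim_{\epsilon\to0}\Delta_\Phi(t,\epsilon)=\lambda(t),\qquad \lim_{\epsilon\to0}\Delta_\theta(t,\epsilon)=g_\theta(t).
> $$

*Proof.* By (4) applied to $\ell$, the nudge in (2) equals $\pm\epsilon\Sigma_x\nabla\ell(z_\pm)$. By Lemma 3.1, RHEL is therefore exactly the system
$$
\begin{aligned}
\dot z&=-JA_\epsilon\nabla H+\tfrac\epsilon2J\big(\nabla\ell(z_+)-\nabla\ell(z_-)\big), & z(0)&=\Phi(0),\\
\dot a&=D_\epsilon\nabla H+A_\epsilon\nabla\ell, & a(0)&=0,\\
\Delta_\theta&=D_\epsilon\nabla_\theta H+\nabla_\theta\ell(z_+).
\end{aligned}\tag{5}
$$
By (3), the right-hand sides are continuous in $(\epsilon,z,a)$, including at $\epsilon=0$.

At $\epsilon=0$, the first line is $\dot z=-J\nabla H(z)$. Its only solution is $z(t)=\Phi(-t)$, because $\nabla H$ is locally Lipschitz. The other two lines are then (1), a linear system whose only solution is $(\lambda,g_\theta)$.

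Continuous dependence on a parameter (recalled and proved in App. A.1) now gives existence for small $\epsilon$, and $(z,a)\to(\Phi(-t),\lambda(t))$ uniformly in $t$. The third line of (5) gives $\Delta_\theta\to g_\theta$. ∎

**Example.** Take $H=\pi^2/2+\theta\phi^4/4$ and $\ell=\phi$. With $z=(q,r)$ and $a=(\alpha,\beta)$, system (5) reads
$$
\begin{aligned}
\dot q&=-r, & \dot r&=\theta(q^3+3\epsilon^2q\beta^2),\\
\dot\alpha&=1-\theta(3q^2\beta+\epsilon^2\beta^3), & \dot\beta&=\alpha,
\end{aligned}
$$
with $\Delta_\theta=-q^3\beta-\epsilon^2q\beta^3$. Deleting the $\epsilon^2$ terms leaves the ASM.

### 3.3 Discrete time & equivalence with BPTT

**Hamiltonian Recurrent Units.** Let $H=\mathcal T[\pi,\theta,u]+\mathcal V[\phi,\theta,u]$. As in [1], we assume that $\mathcal T$ and $\mathcal V$ are even and twice differentiable in $(\Phi,\theta,u)$. The cost $\ell$ is even and differentiable in $(\Phi,\theta)$, with a gradient that is continuous in $\Phi$.

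The leapfrog map $\mathcal M$ consists of three substeps $\Phi\mapsto\Phi+hJ\nabla E(\Phi)$, with
$$
(h,E)=(\delta/2,\mathcal T),\quad(\delta,\mathcal V),\quad(\delta/2,\mathcal T).\tag{6}
$$
The unit runs $\Phi_{k+1}=\mathcal M[\Phi_k,\theta,u_k]$ for $-K\le k<0$. Its loss is $L=\sum_{k=0}^{K-1}\ell_k(\Phi_{-k})$, where $\ell_k:=\ell[\cdot,\theta,-k]$.

**Algorithmic baseline.** Given error signals $y_0,\dots,y_K$, BPTT computes
$$
\lambda_0=y_0,\qquad\lambda_{k+1}=\partial\mathcal M^\top\lambda_k+y_{k+1},\qquad g_p(k)=\partial_p\mathcal M^\top\lambda_k\quad(p=\theta,u),\tag{7}
$$
with Jacobians taken at $[\Phi_{-(k+1)},\theta,u_{-(k+1)}]$. For $y_k=\nabla\ell_k(\Phi_{-k})$, the chain rule gives
$$
d_{u_{-(k+1)}}L=g_u(k),\qquad d_\theta L=\sum_{k=0}^{K-1}\big(g_\theta(k)+\nabla_\theta\ell_k(\Phi_{-k})\big).
$$

**Discrete RHEL.** The echoes alternate kicks and leapfrog steps:
$$
\Phi_0^\pm=\Sigma_z\Phi_0\pm\epsilon\Sigma_xy_0^\pm,\qquad \Phi^\pm_{k+1}=\mathcal M[\Phi_k^\pm,\theta,u_{-(k+1)}]\pm\epsilon\Sigma_xy^\pm_{k+1}.
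$$
We allow two kinds of kick, which together cover the variants in [1].

- *Explicit kicks.* The $y_k^\pm$ are any signals that tend to $y_k$ as $\epsilon\to0$.
- *Implicit kicks.* Here $y_k=\nabla\ell_k(\Phi_{-k})$, $y_0^\pm=y_0$, and $y_k^\pm=\nabla\ell_k(\Sigma_z\Phi_k^\pm)$ for $k\ge1$. By (4), the latter kick is $\mp\epsilon J\nabla\ell_k(\Phi_k^\pm)$. We take any solutions of these implicit equations that stay bounded as $\epsilon\to0$. Such solutions exist (Remark A.1).

Let $\Phi^\pm_{k+1/3}$ and $\Phi^\pm_{k+2/3}$ be the states after the first and second substeps. With $H$ evaluated at $\theta$ and $u_{-(k+1)}$, put
$$
G_p^\pm(k)=\tfrac12\big(\nabla_pH(\Phi^\pm_{k+1/3})+\nabla_pH(\Phi^\pm_{k+2/3})\big).
$$
The estimators are
$$
\Delta_\Phi(k,\epsilon)=\frac1{2\epsilon}\Sigma_x(\Phi_k^+-\Phi_k^-),\qquad\Delta_p(k,\epsilon)=-\frac\delta{2\epsilon}\big(G_p^+(k)-G_p^-(k)\big).
$$

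> **Theorem 3.2.** For either kind of kick, as $\epsilon\to0$,
> $$
> \Delta_\Phi(k,\epsilon)\to\lambda_k\quad(0\le k\le K),\qquad \Delta_p(k,\epsilon)\to g_p(k)\quad(0\le k<K,\ p=\theta,u).
> $$
> Also $\nabla_\theta\ell_k(\Phi_k^+)\to\nabla_\theta\ell_k(\Phi_{-k})$, so these direct terms may be included in $\Delta_\theta$ and $g_\theta$, as in [1].

The proof, in App. A.2, applies Lemma 3.1 to each substep and each kick.

### 3.4 Stacks of units & finite nudging

**Chaining.** Consider $N$ units with fixed initial states, where $\Phi^{(0)}=u$ and
$$
\Phi^{(n)}_{k+1}=\mathcal M^{(n)}\big[\Phi^{(n)}_k,\theta^{(n)},\Phi_k^{(n-1)}\big],\qquad n=1,\dots,N.
$$
The loss is that of the top unit, which is nudged by the loss gradient as above. Each lower unit $n$ receives explicit kicks from the unit above it:
$$
y_0^\pm=0,\qquad y_{k+1}^\pm=\Delta_u^{(n+1)}(k,\epsilon).
$$
All units use the same $\epsilon$. Let $\Delta\theta^{(n)}(\epsilon)=\sum_k\Delta_\theta^{(n)}(k,\epsilon)$, with the direct terms included when $n=N$.

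> **Theorem 3.3.** For every $n$, $\ \lim_{\epsilon\to0}\Delta\theta^{(n)}(\epsilon)=d_{\theta^{(n)}}L$.

**Finite nudging.** Since Lemma 3.1 is exact, it also describes the estimators before the limit.

> **Corollary 3.1.** Suppose that $\ell$ does not depend on the parameters, and that the top unit receives the explicit kicks $y_k^\pm=\nabla\ell_k(\Phi^{(N)}_{-k})$.
>
> 1. If each Hamiltonian is a polynomial of degree at most two in the state of its own unit, then $\Delta\theta^{(n)}(\epsilon)=d_{\theta^{(n)}}L$ for every $\epsilon\ne0$.
> 2. If each $\mathcal T$ and $\mathcal V$ is $C^4$, then $\Delta\theta^{(n)}(\epsilon)=d_{\theta^{(n)}}L+O(\epsilon^2)$.

Part 1 allows nonlinear maps between units, so it covers the linear state space models trained in [1]. It agrees with the observation made there that a very large error signal degrades the gradients of the nonlinear model but not those of the linear one.

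## 4 Discussion

**Limitations.** The argument concerns the symmetric estimator and the Hamiltonian models of [1]. It does not address the wider classes of dynamics in [3, 4]. Corollary 3.1 assumes exact arithmetic, and the constant in its second part may grow with sequence length and depth.

**Related work.** Theorems 3.1–3.3 are due to Pourcel and Ernoult [1], building on López-Pastor and Marquardt [2]. Our proof shares two elementary observations with theirs: the gradient rule for even functions used in (4), and the fact that a leapfrog substep does not move the variable on which its energy depends. It dispenses with the retracing lemmas, differentiable dependence on $\epsilon$, the exchange of derivatives, and the reversal laws for second derivatives. Retracing is now part of the conclusion, as the $z$ component of the limit.

Dauphin and Pourcel [3] characterize exact echo learning by reversibility and a self-adjointness condition on the Jacobian. Bösch et al. [4] obtain adjoint fields from a time-reversal mirror and reciprocity of the linearized dynamics. For nonlinear systems, both identify the adjoint with an infinitesimal response, whereas (5) holds at finite $\epsilon$. The Lagrangian route of [5] requires an invertible momentum Hessian, which is not needed here.

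Mean and difference coordinates on a doubled system come from Keldysh [6] and Galley [7]. In learning, they appear in dual propagation [8] and in Scurria's derivation of backpropagation [9], the closest use of them that we know. The doubled dynamics of [9] are coupled and contain the transposed Jacobian by construction. The two RHEL echoes are uncoupled and contain no Jacobian.

At $\epsilon=0$, system (5) is the joint backward integration of state and adjoint used for neural ODEs [10]. Approximating a Hessian–vector product by a difference of gradients is classical [11]. Corollary 3.1 has precedents in finite-amplitude adjoints for linear reciprocal devices [12, 4], and in the second-order bias of symmetric nudging for equilibrium propagation [13].

**Conclusion.** One linear substitution turns the two echoes into a backward pass in which $\epsilon$ is the step of a central difference. The three equivalence theorems express the convergence of that difference to a derivative.

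## References

[1] G. Pourcel and M. Ernoult. Learning long range dependencies through time reversal symmetry breaking. *NeurIPS*, 2025. arXiv:2506.05259. Comparisons refer to the arXiv preprint.

[2] V. López-Pastor and F. Marquardt. Self-learning machines based on Hamiltonian echo backpropagation. *Physical Review X* 13, 031020, 2023.

[3] A. S. Dauphin and G. Pourcel. Echo learning enables biologically plausible temporal credit assignment. arXiv:2612.01652, 2026.

[4] C. Bösch, Y. Gediz, C. C. Wanjura and H. E. Türeci. Unifying physical backpropagation. arXiv:2608.11585, 2026.

[5] G. Pourcel, D. Basu, M. Ernoult and A. Gilra. Lagrangian-based equilibrium propagation: generalisation to arbitrary boundary conditions & equivalence with Hamiltonian echo learning. arXiv:2506.06248, 2025.

[6] L. V. Keldysh. Diagram technique for nonequilibrium processes. *Soviet Physics JETP* 20, 1018, 1965.

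[7] C. R. Galley. Classical mechanics of nonconservative systems. *Physical Review Letters* 110, 174301, 2013.

[8] R. Høier, D. Staudt and C. Zach. Dual propagation: accelerating contrastive Hebbian learning with dyadic neurons. *ICML*, 2023.

[9] A. E. Scurria. A physical theory of backpropagation: exact gradients from the least-action principle. arXiv:2602.02281, 2026.

[10] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

[11] B. A. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation* 6, 147–160, 1994.

[12] M. Hermans, M. Burm, T. Van Vaerenbergh, J. Dambre and P. Bienstman. Trainable hardware for dynamical computing using error backpropagation through physical media. *Nature Communications* 6, 6729, 2015.

[13] A. Laborieux, M. Ernoult, B. Scellier, Y. Bengio, J. Grollier and D. Querlioz. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Frontiers in Neuroscience* 15, 2021.

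[14] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

## A Supplementary material

### A.1 Background in continuous time

**Summary.** We recall the textbook form of continuous dependence used in Theorem 3.1 (see [14, Ch. 2]), with its usual proof. Assumptions 2–3 and formula (3) give the required regularity for system (5).

> **Fact.** Let $f(\epsilon,t,w)$, defined for $|\epsilon|\le1$, $t\in[0,T]$ and $w\in\mathbb R^m$, be measurable in $t$, continuous in $(\epsilon,w)$ and bounded on bounded sets. Consider $\dot w=f(\epsilon,t,w)$ with a fixed initial value. Suppose that for $\epsilon=0$ there is a solution $\bar w$ on $[0,T]$, and no other solution on any interval $[0,\tau]$. Then for small $\epsilon$ all solutions extend to $[0,T]$, and they converge uniformly to $\bar w$ as $\epsilon\to0$.

*Proof.* By Carathéodory's existence theorem, solutions exist and can be continued as long as they remain bounded. Take $\epsilon_j\to0$ and corresponding maximal solutions $w_j$. Let $\tau_j$ be the first time at which $|w_j-\bar w|=1$, or $T$ if there is none, and freeze $w_j$ after $\tau_j$.

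The $w_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\tau_j\to\tau$ and $w_j\to w$ uniformly. By dominated convergence, $w$ solves the equation for $\epsilon=0$ on $[0,\tau]$, so $w=\bar w$ there. Hence $|w_j(\tau_j)-\bar w(\tau_j)|\to0$, which forces $\tau_j=T$ for large $j$. Every sequence has such a subsequence, and the claim follows. ∎

### A.2 Proofs in discrete time

**Summary.** We match each operation of RHEL with one operation of BPTT, and then deduce the results on stacks.

#### A.2.1 Proof of Theorem 3.2

Say that the echoes *track* $(x,\lambda)$ if $z=x+O(\epsilon)$ and $a\to\lambda$. In that case $z_\pm=x+O(\epsilon)$. For any $F$ differentiable at $x$, the expansion $F(z_\pm)=F(x)+\partial F(x)(z_\pm-x)+o(\epsilon)$ gives
$$
A_\epsilon F=F(x)+O(\epsilon),\qquad D_\epsilon F\to\partial F(x)J^\top\lambda.\tag{8}
$$
Before the first kick, $(z,a)=(\Phi_0,0)$. We show that the echoes keep tracking the current state and adjoint of BPTT.

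**Kicks.** By Lemma 3.1 with $h=0$, a kick adds $O(\epsilon)$ to $z$ and $\frac12(y_k^++y_k^-)$ to $a$. The latter tends to $y_k$, which is what (7) adds to $\lambda$. For explicit kicks this convergence is assumed. For implicit kicks the $y_k^\pm$ are bounded, so $z_\pm=\Phi_{-k}+O(\epsilon)$ still holds after the kick, and therefore $y_k^\pm=\nabla\ell_k(z_\pm)\to y_k$.

**Substeps.** The list (6) is a palindrome, so the echoes meet the substeps in the same order as BPTT. Consider a forward substep $x=x'+hJ\nabla E(x')$. It moves only the half of the state on which $E$ does not depend, so the derivatives of $E$ agree at $x$ and $x'$. Undoing the substep and transposing its Jacobians, using the symmetry of second derivatives, gives the BPTT column below. Lemma 3.1 gives the RHEL column.

| | BPTT | RHEL |
|---|---|---|
| new state | $x-hJ\nabla E(x)$ | $z-hJA_\epsilon\nabla E$ |
| new adjoint | $\lambda+h\nabla^2E(x)J^\top\lambda$ | $a+hD_\epsilon\nabla E$ |
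| gradient term | $h\,\partial(\nabla_pE)(x)J^\top\lambda$ | $hD_\epsilon\nabla_pE$ |

By (8), tracking is preserved, and the RHEL gradient term tends to the BPTT one. By induction, $\Phi_k^\pm$ track $(\Phi_{-k},\lambda_k)$, so $\Delta_\Phi(k,\epsilon)\to\lambda_k$.

**Estimators.** The three BPTT gradient terms of step $k$ sum to $g_p(k)$ by the chain rule. The first substep fixes $\pi$ and the second fixes $\phi$, so
$$
\delta\,G_p^\pm(k)=\tfrac\delta2\nabla_p\mathcal T(\Phi_k^\pm)+\delta\,\nabla_p\mathcal V(\Phi^\pm_{k+1/3})+\tfrac\delta2\nabla_p\mathcal T(\Phi^\pm_{k+2/3}).
$$
By the last claim of Lemma 3.1, the three RHEL gradient terms therefore sum to $\Delta_p(k,\epsilon)$. Hence $\Delta_p(k,\epsilon)\to g_p(k)$. Finally, $\nabla_\theta\ell_k(\Phi_k^+)=\nabla_\theta\ell_k(z_+)\to\nabla_\theta\ell_k(\Phi_{-k})$ by evenness and continuity. ∎

**Remark A.1.** An implicit kick asks for a fixed point of $\Phi\mapsto w\mp\epsilon J\nabla\ell_k(\Phi)$, where $w$ is the state before the kick. For bounded $w$ and small $\epsilon$, this continuous map sends the closed unit ball around $w$ into itself. Brouwer's theorem gives a fixed point in that ball, so bounded echoes exist by induction on $k$.

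#### A.2.2 Proof of Theorem 3.3

Regard $L$ as a function of the trajectory of unit $n$, through the units above it, and let $y_k^{(n)}$ be its partial gradient with respect to $\Phi^{(n)}_{-k}$. Run (7) in unit $n$ with these signals. The chain rule gives $d_{\theta^{(n)}}L=\sum_kg_\theta^{(n)}(k)$, plus the direct terms when $n=N$. For $n>1$ it also gives
$$
y_0^{(n-1)}=0,\qquad y_{k+1}^{(n-1)}=g_u^{(n)}(k).
$$

Theorem 3.2 applies to the top unit. If it applies to unit $n$ with signals $y^{(n)}$, then $\Delta\theta^{(n)}(\epsilon)\to d_{\theta^{(n)}}L$ and $\Delta_u^{(n)}(k,\epsilon)\to g_u^{(n)}(k)$. The signals handed to unit $n-1$ thus tend to $y^{(n-1)}$, so the theorem applies to that unit as well. Downward induction completes the proof. ∎

#### A.2.3 Proof of Corollary 3.1

Here $y_k^+=y_k^-$ in every unit, so a kick leaves $z$ unchanged and adds the signal to $a$. The whole algorithm is thus a finite composition of additions and of the maps in the RHEL column of the table, started from data that do not depend on $\epsilon$. Setting $\epsilon=0$ in these maps gives BPTT.

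1. Two-point averages are exact on affine functions, and central differences are exact on polynomials of degree at most two. Since $\nabla E$ is affine and $\nabla_pE$ has degree at most two in the state, none of the maps depends on $\epsilon$.
2. By (3), each map is $C^2$ in $(\epsilon,z,a)$ and unchanged by $\epsilon\mapsto-\epsilon$. The output is therefore a $C^2$ function of $\epsilon$ whose derivative at $0$ vanishes. ∎
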